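# A Direct Proof of Barron's Approximation Bound for Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Barron's $O(1/n)$ bound on the integrated squared error of a network with $n$ sigmoidal nodes is proved by evaluating the limiting mean error of one explicit random network. The proof has no auxiliary lemmas and uses neither convex hulls nor Hilbert space arguments. It covers every bounded measurable sigmoid, every probability measure on the inputs, and Fourier distributions that need not have a density. Both of the original restrictions on the coefficients are retained, and the bound $(2C)^2/n$ improves to $2C^2/n$.**

***Index Terms*— Artificial neural networks, Barron's theorem, probabilistic method, sigmoidal functions.**

## I. Introduction

A short proof is given of the main theorem of Barron [1] on approximation by functions of the form

$$f_n(x)=c_0+\sum_{k=1}^n c_k\,\phi(a_k\cdot x+b_k),\qquad x\in\mathbf R^d. \tag{1}$$

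Here $\phi$ is *sigmoidal*: it is bounded and measurable, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. It need not be continuous or monotone, and its values need not lie in $[0,1]$. The most familiar case of the result is the following.

*Proposition 1:* Let $f(x)=\int e^{i\omega\cdot x}\tilde f(\omega)\,d\omega$ be real-valued, with $C_f=\int|\omega||\tilde f(\omega)|\,d\omega<\infty$. Let $\phi$ be sigmoidal and let $\mu$ be a probability measure on the ball $\{|x|\le r\}$. For each $n\ge1$, some network (1) with $c_0=f(0)$ and $\sum_{k=1}^n|c_k|\le 2rC_f$ satisfies

$$\int (f-f_n)^2\,d\mu\le \frac{2(rC_f)^2}{n}. \tag{2}$$

To construct a node, one draws a frequency $\omega$ and a uniformly distributed number $t$, and takes the weight vector proportional to $\omega/t$. The inequality $(\omega/t)\cdot x>1$ says that $t$ lies between $0$ and $\omega\cdot x$. This observation gives both the mean and the variance bound that the proof requires.

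The general theorem is stated in Section III and proved in Section IV. Section V obtains two further bounds of [1] from the same construction.

## II. Discussion

The proof in [1] passes through the closed convex hulls of sinusoids, step functions, and sigmoids. It then applies a Hilbert space lemma of Maurey [2], of which Jones [3] gave an iterative version. Recent expositions such as [4] and [5] also take the route through convex hulls.

The shortest earlier argument known to me, and the one closest to this paper, concerns the case in which $\phi$ is the unit step. The fundamental theorem of calculus turns the Fourier representation into an integral of indicators of half-spaces, and that integral is sampled. This argument goes back to Barron [6], and a streamlined account is in Telgarsky's notes [7]. Both of its ideas are used here. So is a remark of Klusowski and Barron [8], that the threshold may be drawn uniformly if the sinusoidal factor is kept in the outer coefficient.

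The step-function argument does not by itself give the theorem of [1]. Once a step network has been selected, its steps must be replaced by steep sigmoids. These need not converge to the steps on the boundary hyperplanes, which may carry mass under $\mu$. The replacement also adds an error, for which room must be left in the bound. In [1], these points are handled by restricting the thresholds to continuity points of the projections of $\mu$, by two further lemmas, and by a separate argument for sigmoids not bounded by one. For Lebesgue measure on a cube, a replacement lemma is given in [9, Lemma 2.2].

The contribution here is a construction that needs no separate replacement stage. It differs from the earlier argument in three ways.

1) *The limit is taken before a network is selected.* The sigmoidal network itself is random, and its steepness tends to infinity under the expectation. A fixed input lies on a random boundary with probability zero. Thus the thresholds need not be adapted to $\mu$, and the behavior of $\phi$ near the origin is irrelevant. (Random thresholds also appear in a comparison of logistic and step units at data points in [10, Section 5.1].)

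2) *There is one family of half-spaces, $\{a\cdot x>1\}$.* Division by $t$ orients each of them away from the origin. The two integrals for positive and negative thresholds in [7] become one, and the sampling distribution is explicit.

3) *Each step is active with probability at most one half.* This gives the variance bound $2C^2$ in place of $4C^2$, which leaves room for the limit.

What remains is a calculation with one bounded real random variable for each input $x$.

No improvement in the rate is claimed; a better exponent in fixed dimension is due to Makovoz [11]. The proof does not address the uniform norm, for which the passage from steps to sigmoids is more delicate [12].

## III. Setting and Statement of the Theorem

Measurability is understood in the Borel sense. Fix a bounded measurable set $B\subset\mathbf R^d$ containing the origin, and write $|\omega|_B=\sup_{x\in B}|\omega\cdot x|$. Each function in the class $\Gamma_{C,B}$ of [1] is real-valued and has a representation

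$$f(x)=f(0)+\int(e^{i\omega\cdot x}-1)\,e^{i\theta(\omega)}F(d\omega),\qquad x\in B, \tag{3}$$

with a measurable phase $\theta$ and a nonnegative measure $F$ such that

$$\int|\omega|_B\,F(d\omega)\le C. \tag{4}$$

Nothing else about $f$ is used, and $F$ may have infinite total mass. The real part of (3) is

$$f(x)-f(0)=\int\bigl[\cos(\omega\cdot x+\theta(\omega))-\cos\theta(\omega)\bigr]F(d\omega). \tag{5}$$

*Theorem 1:* Let $f\in\Gamma_{C,B}$, let $\phi$ be any sigmoidal function, and let $\mu$ be any probability measure. For each $n\ge1$, some network (1) with $c_0=f(0)$ and $\sum_{k=1}^n|c_k|\le2C$ satisfies

$$\int_B(f-f_n)^2\,d\mu\le\frac{2C^2}{n}. \tag{6}$$

Theorem 1 of [1] is this statement with $(2C)^2/n$ on the right. Proposition 1 is the case of a ball and $F(d\omega)=|\tilde f(\omega)|\,d\omega$, for which $|\omega|_B=r|\omega|$.

## IV. Analysis

*Proof of Theorem 1:* By decreasing $C$, we may assume equality in (4). If $C=0$, then $f$ is constant on $B$ and $f_n=f(0)$ suffices. Otherwise, $F(d\omega)\,dt/(2C)$ is a probability measure on $\{(\omega,t):0<|t|<|\omega|_B\}$. Draw $(\omega,t)$ from it, and set

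$$w=\omega/t,\qquad \gamma=-2C\operatorname{sgn}(t)\sin(t+\theta(\omega)),\qquad Y(x)=\gamma\,1_{\{w\cdot x>1\}}. \tag{7}$$

Fix $x\in B$. Given $\omega$, the variable $t$ is uniform on $(-|\omega|_B,|\omega|_B)$, so almost surely $w\cdot x\ne1$ and $|\gamma|<2C$. Moreover, $w\cdot x>1$ exactly when $t$ lies strictly between $0$ and $\omega\cdot x$. This interval is contained in one half of the range of $t$. Hence $EY(x)^2<2C^2$ and, by (5),

$$EY(x)=-\int\!\!\int_0^{\omega\cdot x}\sin(t+\theta(\omega))\,dt\,F(d\omega)=f(x)-f(0), \tag{8}$$

where the factor $\operatorname{sgn}(t)$ has supplied the orientation of the inner integral.

Take $n$ independent copies $(w_k,\gamma_k)$ of $(w,\gamma)$, and form the network

$$f_{n,\tau}(x)=f(0)+\frac1n\sum_{k=1}^n\gamma_k\,\phi\bigl(\tau(w_k\cdot x-1)\bigr). \tag{9}$$

Every realization satisfies both restrictions on the coefficients. For each $x\in B$, as $\tau\to\infty$, the difference $f_{n,\tau}(x)-f(0)$ tends almost surely to the average of $n$ independent copies of $Y(x)$. Since $\phi$ and $\gamma$ are bounded, Fubini's theorem, bounded convergence, and (8) give

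$$\lim_{\tau\to\infty}E\int_B(f-f_{n,\tau})^2\,d\mu=\int_B\frac{\operatorname{var}Y(x)}{n}\,\mu(dx)<\frac{2C^2}{n}. \tag{10}$$

Thus the expected error is below $2C^2/n$ for some finite $\tau$, and for that $\tau$ some realization of (9) satisfies (6). □

## V. Refinements

The proof of Theorem 1 is complete. This section applies the variables (7) to two related results of [1]. As before, it is enough to treat the case of equality in (4), with $C>0$.

The note added in proof to [1] lowers the bound to $C^2/n$ for sigmoids with values in $[0,1]$, by subtracting $1/2$ from the sigmoid and giving up the condition $c_0=f(0)$. The same centering works here for every sigmoid.

*Theorem 2:* If $c_0$ is unrestricted, then Theorem 1 holds with $C^2/n$ on the right of (6).

*Proof:* In place of (9), use

$$f(0)+\frac{E\gamma}{2}+\frac1n\sum_{k=1}^n\gamma_k\Bigl[\phi\bigl(\tau(w_k\cdot x-1)\bigr)-\frac12\Bigr]. \tag{11}$$

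The limit as $\tau\to\infty$ again has mean $f(x)$. Its summands are copies of $Y(x)-\gamma/2=\pm\gamma/2$, which has variance less than $C^2$. Hence (10) holds with this variance and with the bound $C^2/n$. □

Next suppose that the inner parameters are to be bounded by a given $\tau>0$. Define

$$\delta_\tau=\inf_{0<\epsilon\le1/2}\Bigl\{2\epsilon+\sup_{|z|\ge\epsilon}\bigl|\phi(\tau z)-1_{\{z>0\}}\bigr|\Bigr\},\qquad \Delta=\int_{\mathbf R}\bigl|\phi(z)-1_{\{z>0\}}\bigr|\,dz. \tag{12}$$

The first quantity is taken from [1], and the second may be infinite. Put $\eta_\tau=\min\{\delta_\tau,\Delta/\tau\}$.

*Theorem 3:* In the setting of Theorem 1, suppose that $0\le\phi\le1$. For each $\tau>0$ and $n\ge 1$, some network (1) with $c_0=f(0)$, $|c_k|\le2C/n$, $|a_k|_B\le\tau$, and $|b_k|\le\tau$ for $1\le k\le n$ satisfies

$$\int_B(f-f_n)^2\,d\mu\le(2C)^2\Bigl(\frac1n+\eta_\tau^2\Bigr). \tag{13}$$

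*Proof:* Fix $x\in B$, and let

$$s=\frac{|t|}{|\omega|_B},\qquad Z=s\,(w\cdot x-1)=\operatorname{sgn}(t)\frac{\omega\cdot x}{|\omega|_B}-s. \tag{14}$$

The inner parameters of the node $\gamma\phi(\tau Z)$ obey the stated bounds, and $Y(x)=\gamma1_{\{Z>0\}}$. Given $\omega$ and the sign of $t$, the variable $s$ is uniform on $(0,1)$. Therefore $Z$ has a density bounded by one.

Bounding this density by one gives $E|\phi(\tau Z)-1_{\{Z>0\}}|\le\Delta/\tau$. Splitting according to whether $|Z|<\epsilon$, an event of probability at most $2\epsilon$, bounds the same expectation by $\delta_\tau$. By (8), the mean of $\gamma\phi(\tau Z)$ is therefore within $2C\eta_\tau$ of $f(x)-f(0)$. Its variance is at most $(2C)^2$.

Let $f_n$ be $f(0)$ plus the average of $n$ independent copies of this node. At each $x\in B$, its mean squared error is at most the right side of (13). Integrating over $B$ and selecting a realization completes the proof. □

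Taking square roots in (13) recovers the bound $2C(n^{-1/2}+\delta_\tau)$ of [1, Theorem 3]. For the logistic sigmoid, $\Delta=2\ln2$, so the scale $\tau=\sqrt n$ already gives squared error $O(1/n)$. The scale used in [1] is $\sqrt n\ln n$.

## VI. Conclusion

Barron's theorem follows in full from the first two moments of the variable $Y(x)$ in (7) and one passage to the limit. The distribution of $(w,\gamma)$ depends only on $B$ and the Fourier representation of $f$. The measure $\mu$ enters only in the final integration, and the only properties of $\phi$ used are its boundedness, its measurability, and its two limits.

## References

[1] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

[2] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Palaiseau.

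[3] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, vol. 20, pp. 608–613, 1992.

[4] P. Petersen and J. Zech, *Mathematical Theory of Deep Learning*, arXiv:2407.18384, Section 8.1.

[5] F. Berzal, "DL101: The representation capability of neural network models," arXiv:2611.24980, 2026.

[6] A. R. Barron, "Neural net approximation," in *Proc. Yale Workshop on Adaptive and Learning Systems*, K. Narendra, Ed., 1992.

[7] M. Telgarsky, *Deep Learning Theory Lecture Notes*, version of Oct. 27, 2021, https://mjt.cs.illinois.edu/dlt/.

[8] J. M. Klusowski and A. R. Barron, "Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls," *IEEE Trans. Inform. Theory*, vol. 64, 2018; arXiv:1607.07819.

[9] Y. Liao, P. Ming, and H. Yu, "Sharp uniform approximation for spectral Barron functions by deep neural networks," arXiv:2507.06789, 2025.

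[10] A. Braun, M. Kohler, S. Langer, and H. Walk, "Convergence rates for shallow neural networks learned by gradient descent," arXiv:2107.09550.

[11] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, pp. 98–109, 1996.

[12] A. Caragea, P. Petersen, and F. Voigtlaender, "Neural network approximation and estimation of classifiers with classification boundary in a Barron class," arXiv:2011.09363.
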